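# Sharp convergence exponents for the finite element approximation of Monge's problem with a Finsler cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benamou, Carlier and Hatchi proved, without a rate, that the $P_1$ discretization of the dual of Monge's problem with a Finsler cost converges. We determine the worst-case order of the error on the optimal value. If the metric is $\alpha$-Hölder in space ($0<\alpha\le1$) and $p$-uniformly smooth in the velocity ($1\le p\le2$), the error is $O(h^\theta)$ for arbitrary marginals, where $1/\theta=1/p+1/\min(\alpha,p)$. The formula persists for smoother metrics ($1<\alpha\le2$), with a logarithmic factor at $\alpha=p=2$, provided some Kantorovich potential extends admissibly beyond the domain. Examples on uniform planar meshes show that none of these exponents can be improved. For a position-independent norm on a convex domain, we bound the error by the modulus of smoothness of the norm at $\sqrt h$, times a logarithm. On the square, this is optimal up to the logarithm for every norm in its worst orientation.

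**Keywords:** Monge's problem, Finsler distance, finite elements, error estimates, modulus of smoothness.

**MS Classification:** 49Q22, 65N15, 65N30, 46B20.

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected polyhedral Lipschitz domain. Let $f^\pm$ be probability measures on $\overline\Omega$ and set $f=f^+-f^-$. We study the approximation of

$$\mathrm{MK}(L,f):=\min_{\pi\in\Pi(f^-,f^+)}\int_{\overline\Omega\times\overline\Omega}d_L(x,y)\,\mathrm d\pi(x,y).$$

Here $\Pi(f^-,f^+)$ is the set of couplings, and $d_L(x,y)$ is the infimum of $\int L(\gamma,\dot\gamma)$ over curves joining $x$ to $y$ in $\overline\Omega$. The metric $L$ is continuous, each $L(x,\cdot)$ is a norm, and for some $A\ge1$

$$A^{-1}|v|\le L(x,v)\le A|v|.\tag{1.1}$$

Write $L^*(x,\cdot)$ for the dual norm, and call a locally Lipschitz function $u$ *admissible* on an open set if $L^*(x,\nabla u)\le1$ a.e. there. If $K$ is the set of admissible functions on $\Omega$, then $\mathrm{MK}(L,f)=\max_{u\in K}\langle f,u\rangle$, see [5, Section 2.1]. The maximizers are the Kantorovich potentials.

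Let $\mathcal T_h$ be a triangulation of $\Omega$ by simplices of diameter at most $h$. Let $E_h$ be the space of continuous piecewise affine functions and $I_h$ the Lagrange interpolation. We assume only that

$$\big|\nabla (I_h\varphi)|_T\big|\le A\max_T|\nabla\varphi|,\qquad T\in\mathcal T_h,\ \varphi\in C^1(T),\tag{1.2}$$

which holds for shape-regular meshes. Given arbitrary points $x_T\in T$, the discrete problem of Benamou, Carlier and Hatchi [5] is

$$\mathrm{MK}_h(L,f):=\max_{u_h\in K_h}\langle f,u_h\rangle,\qquad K_h:=\{u_h\in E_h:\ L^*(x_T,\nabla u_h|_T)\le1\ \ \forall T\in\mathcal T_h\}.$$

Proposition 3.2 of [5] states that, for $d=2$, normalized discrete maximizers converge along a subsequence to a Kantorovich potential. It gives no rate. Among related works, Barrett and Prigozhin [2] analyse a mixed method, and Bartels and Schön [3] obtain convergence and a posteriori bounds for the Euclidean cost. The a priori estimates of [1] concern a gradient-constrained problem with a strongly convex energy and depend on the regularity of a dual solution. For a dual discretization of dynamic optimal transport, Ishida and Lavenant [10] prove the order $h^{1/2}$ with no regularity of the marginals. First order is observed numerically in [13] for a staggered scheme with Euclidean cost. We know of no published sharp estimate for Finsler costs.

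We show that the order is governed by two properties of $L$: its regularity in $x$ and the smoothness of its unit balls. Let $1\le p\le2$. For $0<\alpha\le1$, we say that $L$ is *of class $(\alpha,p)$* if, for $x,x'\in\overline\Omega$, $|v|=1$ and $|w|\le1$,

$$|L(x,v)-L(x',v)|\le A|x-x'|^\alpha,\qquad L(x,v+w)+L(x,v-w)-2L(x,v)\le A|w|^p.\tag{1.3}$$

For $p=1$ the second condition always holds after doubling $A$.

Put $\Omega_r:=\{x:\operatorname{dist}(x,\Omega)<r\}$. For $1<\alpha\le2$, we say that $L$ is of class $(\alpha,p)$ if it is of class $(1,p)$, is given as a metric satisfying (1.1) on some $\Omega_{r_0}$, and

$$L(x+z,v+w)+L(x-z,v-w)-2L(x,v)\le A(|z|^\alpha+|w|^p)\tag{1.4}$$

for $x\in\overline\Omega$, $|z|<r_0$, $|v|=1$, $|w|\le1$. In this range only, we also need a condition at the boundary:

**(E)** Some Kantorovich potential for $f$ has an admissible extension to $\Omega_{r_0}$.

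It holds for every $f$ if $\Omega$ is convex and $L$ does not depend on $x$. A more general criterion is given in Section 3.3. Finally, define $\theta$ by

$$\frac1\theta=\frac1p+\frac1{\min(\alpha,p)}.$$

**Theorem 1.1.** *Let $0<\alpha\le2$ and $1\le p\le2$.*

*(i) Let $L$ be of class $(\alpha,p)$. If $\alpha>1$, assume (E). Then for $h\le h_0$,*

$$|\mathrm{MK}(L,f)-\mathrm{MK}_h(L,f)|\le CR_h,\qquad R_h:=\begin{cases}h^\theta&\text{if }(\alpha,p)\ne(2,2),\\ h|\log h|&\text{if }(\alpha,p)=(2,2).\end{cases}$$

*The constants $C$ and $h_0$ depend only on $\Omega,A,\alpha,p$ and, if $\alpha>1$, on $r_0$.*

*(ii) Let $\Omega=(0,1)^2$ with its uniform triangulations and any points $x_T$. There are a metric $L$ of class $(\alpha,p)$, for some $A$, and a constant $c>0$ such that, for every small $h$, some $f$ satisfying (E) has*

$$\mathrm{MK}(L,f)-\mathrm{MK}_h(L,f)\ge ch^\theta.$$

*Moreover, there is a single $f$ satisfying (E) for which this difference is at least $ch^\theta|\log h|^{-2}$ for all small $h$.*

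For instance, the exact worst-case order is $h^{2/3}$ for Lipschitz Riemannian metrics. It is $h^{1/2}$ for Lipschitz polyhedral metrics, and does not improve when they are constant in space. We do not know whether (E) can be removed, and our lower bound at $(2,2)$ does not include the logarithm.

When $L$ does not depend on $x$, we can treat each norm individually. The modulus of smoothness of a norm $N$ is

$$\rho_N(t):=\sup\Big\{\tfrac12\big(N(v+w)+N(v-w)\big)-1:\ N(v)=1,\ N(w)\le t\Big\}.$$

**Theorem 1.2.** *Let $N$ be any norm on $\mathbb R^d$ and let $\Omega$ be convex. For all $f$ and all small $h$,*

$$0\le\mathrm{MK}(N,f)-\mathrm{MK}_h(N,f)\le C\rho_N(\sqrt h)\,|\log h|.$$

*On the uniform triangulations of $(0,1)^2$, for every small $h$ there are a rotation $O$ and data $f$ such that*

$$\mathrm{MK}(N\circ O,f)-\mathrm{MK}_h(N\circ O,f)\ge c\,\rho_N(\sqrt h).$$

*The positive constants $c,C$ do not depend on $h$ or $f$.*

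The proof in [5] mollifies a potential, interpolates it and rescales the result. Keeping track of the errors in that argument gives the upper bound for $p=1$, so in that case the new statement is the lower bound. For $p>1$ we add two ingredients.

First, wherever a mollified potential has a large Hessian, Jensen's inequality leaves room in the constraint, and this room absorbs most of the interpolation error. The Euclidean form of this Jensen gap is familiar from commutator estimates for the eikonal equation [8].

Second, to go beyond the order $p/(p+1)$, we let the mollification scale depend on the point and glue the scales in a way that preserves the constraint. Selecting a scale by comparing successive averages is the principle of Lepski's method in statistics [11], and successive convex combinations appear in [4]. A different regularization of subsolutions, for Tonelli Hamiltonians, is due to Bernard [6].

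The lower bounds use transport in a direction not aligned with the mesh. Orientation effects are also known for the total variation [7].

Section 2 contains the regularization result. Section 3 derives the upper bounds, together with an estimate for the potentials. Section 4 proves the lower bounds.

## 2 Regularization

Call *profile* a function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$ and $\rho(1)=1$, such that $\rho(t)/t$ is nondecreasing and $\rho(t)/t^2$ is nonincreasing. The main example is $t^p$. Every profile satisfies $t^2\le\rho(t)\le t$ on $[0,1]$ and $\rho(\lambda t)\le\max(\lambda,\lambda^2)\rho(t)$. The function $m(t):=t^2/\rho(t)$ is nondecreasing and at most $1$ on $(0,1]$, and

$$\rho(r)\le\rho(t)+r^2/m(t),\qquad r\ge0,\ t>0.\tag{2.1}$$

Throughout this section we fix a profile $\rho$ and numbers $0<\ell\le\varepsilon$ and $\mu\ge0$. We assume that $L$ satisfies (1.1) on $\Omega_\varepsilon$ and that, for $x\in\overline\Omega$, $|z|<\varepsilon$, $|v|=1$, $|w|\le1$,

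$$L(x,v+w)+L(x,v-w)-2L(x,v)\le A\rho(|w|),\tag{2.2}$$

$$L(x+z,v+w)+L(x-z,v-w)-2L(x,v)\le\mu+A\rho(|w|).\tag{2.3}$$

We also fix an admissible function $u$ on $\Omega_\varepsilon$, so that $|\nabla u|\le A$. In this section, constants depend only on $d$ and $A$. We write $G:=(L^*)^2$ and, using the operator norm for matrices,

$$Q[V](x):=G(x,\nabla V(x))+\ell\,|D^2V(x)|.$$

### 2.1 Convexity of the dual norm

The following lemma is a form of the classical duality between smoothness and convexity [12, Section 1.e].

**Lemma 2.1.** *Let $x\in\overline\Omega$, $0<t\le1$ and $|\xi|,|\xi'|\le A$.*

*(a) If $|z|<\varepsilon$, $L^*(x+z,\xi)\le1$ and $L^*(x-z,\xi')\le1$, then*

$$G\Big(x,\frac{\xi+\xi'}2\Big)+c\,m(t)|\xi-\xi'|^2\le1+C(\mu+\rho(t)).$$

*(b) For $\lambda\in[0,1]$,*

$$G(x,\lambda\xi+(1-\lambda)\xi')+c\lambda(1-\lambda)m(t)|\xi-\xi'|^2\le\lambda G(x,\xi)+(1-\lambda)G(x,\xi')+C\lambda\rho(t).$$

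*Proof.* Put $\bar\xi=(\xi+\xi')/2$ and $\delta=\xi-\xi'$. For $B\ge A$, the vector $w=m(t)\delta/(2B)$ has length at most $1$, and (2.1) gives

$$\delta\cdot w-B\rho(|w|)\ge\frac{m(t)|\delta|^2}{4B}-B\rho(t).\tag{2.4}$$

(a) Take $B=A$ and a unit vector $v$ with $\bar\xi\cdot v=L^*(x,\bar\xi)L(x,v)$. By (2.3),

$$2\bar\xi\cdot v+\delta\cdot w=\xi\cdot(v+w)+\xi'\cdot(v-w)\le2L(x,v)+\mu+A\rho(|w|).$$

Hence

$$2L(x,v)\big(L^*(x,\bar\xi)-1\big)\le\mu+A\rho(t)-\frac{m(t)|\delta|^2}{4A}.$$

Now multiply by $(L^*(x,\bar\xi)+1)/(2L(x,v))$, which lies between two positive constants.

(b) We omit $x$. We first show that, for some constant $B\ge A$,

$$L(v+w)^2+L(v-w)^2\le2L(v)^2+B\rho(|w|)\qquad\text{if }|v|\le A^3,\ |w|\le1.\tag{2.5}$$

If $|v|\le|w|$, this follows from $|w|^2\le\rho(|w|)$. Otherwise, put $\Sigma=L(v+w)+L(v-w)$. By (2.2) and homogeneity,

$$\Sigma^2-4L(v)^2\le C|v|^2\rho(|w|/|v|)\le C\rho(|w|).$$

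The left side of (2.5) is at most $\Sigma^2/2+2A^2|w|^2$, so (2.5) follows.

Next, $G(\bar\xi)=\max_v\{2\bar\xi\cdot v-L(v)^2\}$, and a maximizer $v$ satisfies $|v|\le A^3$. Use $v+w$ and $v-w$ as competitors for $G(\xi)$ and $G(\xi')$, with $w$ as in (2.4). This gives

$$G(\xi)+G(\xi')-2G(\bar\xi)\ge2\delta\cdot w-B\rho(|w|)\ge\frac{m(t)|\delta|^2}{4B}-B\rho(t).$$

The function $\Gamma(\lambda)=\lambda G(\xi)+(1-\lambda)G(\xi')-G(\lambda\xi+(1-\lambda)\xi')$ is concave and vanishes at $0$ and $1$. Therefore $\Gamma(\lambda)\ge\lambda(1-\lambda)\Gamma(1/2)$, which proves (b). □

### 2.2 Mollification at a fixed scale

Let $\varepsilon_j=2^{-j}\varepsilon$ for $0\le j\le J$, where $\ell\le\varepsilon_J<2\ell$. Set

$$t_j=\frac\ell{\varepsilon_j},\qquad\rho_j=\rho(t_j),\qquad m_j=m(t_j),\qquad b_j=\frac\ell{m_j}=\frac{\varepsilon_j^2\rho_j}\ell.$$

Then $\rho_j\le4\rho_{j-1}$ and $b_j\le b_{j-1}$.

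**Lemma 2.2.** *There are functions $U_0,\dots,U_J$, smooth near $\overline\Omega$, which satisfy on $\overline\Omega$ the bounds $|\nabla U_j|\le A$, $|U_j-u|\le C\varepsilon_j$ and, with $U_{-1}:=U_0$,*

$$Q[U_j]+\frac{\rho_j}{b_j}|U_j-U_{j-1}|\le1+C(\mu+\rho_j).\tag{2.6}$$

*Proof.* Let $k=k_0^2$ have integral one, where $k_0\ge0$ is smooth, radial, radially nonincreasing and supported in the ball of radius $1/2$. Define

$$u^r(x)=\int k(z)u(x+rz)\,\mathrm dz,\qquad\delta_r(x,z)=\nabla u(x+rz)-\nabla u(x-rz),$$

and put $u_i=u^{\varepsilon_i}$ and $O_i(x)^2=\int k(z)|\delta_{\varepsilon_i}(x,z)|^2\,\mathrm dz$. Since $k$ is even, Jensen's inequality and Lemma 2.1(a) give

$$G(x,\nabla u_i)+c\,m(t)O_i^2\le1+C(\mu+\rho(t))\qquad\text{for all }t\in(0,1].\tag{2.7}$$

Parity also gives

$$D^2u^r=-\frac1{2r}\int\delta_r\otimes\nabla k\,\mathrm dz,\qquad\partial_ru^r=\frac12\int k(z)\,z\cdot\delta_r\,\mathrm dz.$$

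We have $\nabla k=2k_0\nabla k_0$, and $r^{-d}k(\cdot/r)\le2^d\varepsilon_i^{-d}k(\cdot/\varepsilon_i)$ for $\varepsilon_i/2\le r\le\varepsilon_i$. The Cauchy–Schwarz inequality therefore yields

$$|D^2u_i|\le CO_i/\varepsilon_i,\qquad|u_{i+1}-u_i|\le C\varepsilon_iO_i.\tag{2.8}$$

The second bound involves the coarser of the two scales, so we let each $U_j$ retain a fraction of the coarser averages. Set $U_0=u_0$ and $U_j=(7u_j+U_{j-1})/8$. Then $U_j=\sum_{i\le j}\pi_{ij}u_i$ is a convex combination with $\frac788^{i-j}\le\pi_{ij}\le8^{i-j}$. In particular $\sum_i\pi_{ij}\varepsilon_i^2\le2\varepsilon_j^2$, and the bounds on $\nabla U_j$ and $U_j-u$ follow. By induction,

$$U_j-U_{j-1}=7\sum_{i<j}8^{i-j}(u_{i+1}-u_i).$$

Let $W_j^2=\sum_{i\le j}\pi_{ij}O_i^2$. From (2.8) and Cauchy–Schwarz we get $|D^2U_j|\le CW_j/\varepsilon_j$ and $|U_j-U_{j-1}|\le C\varepsilon_jW_j$. As $\rho_j/b_j=\ell/\varepsilon_j^2$ and $t_j^2=m_j\rho_j$,

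$$\ell|D^2U_j|+\frac{\rho_j}{b_j}|U_j-U_{j-1}|\le Ct_jW_j\le c\,m_jW_j^2+C'\rho_j,$$

where $c$ is the constant in (2.7). Averaging (2.7), taken at $t=t_j$, with the weights $\pi_{ij}$ gives

$$G(x,\nabla U_j)+c\,m_jW_j^2\le1+C(\mu+\rho_j).$$

The last two inequalities imply (2.6). □

### 2.3 Gluing the scales

The function $U_0$ has the best bound on $Q$, while $U_J$ has the best bound on the distance to $u$. By (2.6), wherever $U_j$ differs substantially from $U_{j-1}$, it has room in the constraint. We move to the finer scale essentially only at such points.

**Proposition 2.3.** *There is a function $V$, smooth near $\overline\Omega$, such that on $\overline\Omega$*

$$|\nabla V|\le A,\qquad Q[V]\le1+C\big(\mu+\rho(\ell/\varepsilon)\big),\qquad|V-u|\le C\ell\Big(1+\int_{\ell/\varepsilon}^1\frac{\rho(t)}{t^3}\,\mathrm dt\Big).$$

*Proof.* Fix $M\ge1$ such that (2.6) holds with $C=M$, and Lemma 2.1(b) holds with $C=M$ and $c=1/M$. Define $P$ by $e^P=32(2M+1)$, and set

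$$\tau_j=Mb_j,\qquad g_0=0,\qquad g_j=g_{j-1}+(P+3)\tau_j,\qquad\Lambda_j(y)=\frac{\cosh(y/\tau_j)}{\cosh(g_j/\tau_j)}.$$

Note that

$$\tfrac12e^{(|y|-g_j)/\tau_j}\le\Lambda_j(y)\le2e^{(|y|-g_j)/\tau_j}.\tag{2.9}$$

For $j\ge1$, let $\phi_j$ solve $\phi_j'=1-\Lambda_j(\phi_j)$ with $\phi_j(0)=0$. Since $\pm g_j$ are equilibria, $\phi_j$ is smooth on $\mathbb R$ and

$$|\phi_j|<g_j,\qquad0<\phi_j'<1,\qquad|\phi_j''|\le\tau_j^{-1}\Lambda_j(\phi_j)\big(1-\Lambda_j(\phi_j)\big).$$

Define

$$V_0=U_0,\qquad V_j=U_j+\phi_j(V_{j-1}-U_j),\qquad\lambda_j=\Lambda_j(V_j-U_j).$$

Thus $\lambda_0=1$, $0<\lambda_j\le1$ and $|V_j-U_j|\le g_j$. With $\delta=\nabla V_{j-1}-\nabla U_j$, the chain rule gives

$$\nabla V_j=\lambda_j\nabla U_j+(1-\lambda_j)\nabla V_{j-1},$$

$$D^2V_j=\lambda_jD^2U_j+(1-\lambda_j)D^2V_{j-1}+\phi_j''(V_{j-1}-U_j)\,\delta\otimes\delta.$$

In particular $|\nabla V_j|\le A$. After multiplication by $\ell$, the last term of $D^2V_j$ has norm at most $\lambda_j(1-\lambda_j)m_j|\delta|^2/M$. Lemma 2.1(b) with $t=t_j$ absorbs it, and we obtain

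$$Q[V_j]\le\lambda_j\big(Q[U_j]+M\rho_j\big)+(1-\lambda_j)Q[V_{j-1}].\tag{2.10}$$

Let $\Theta=1+M\mu+(M+1)\rho_0$. We claim that, at every point of $\overline\Omega$,

$$Q[V_j]\le\Theta-\lambda_j\rho_j.\tag{2.11}$$

For $j=0$ this is (2.6). If it holds for $j-1$, then (2.6) and (2.10) give

$$Q[V_j]-\Theta\le\lambda_j\rho_j\Big(2M-\frac{|U_j-U_{j-1}|}{b_j}\Big)-(1-\lambda_j)\lambda_{j-1}\rho_{j-1}.\tag{2.12}$$

If $|U_j-U_{j-1}|\ge3\tau_j$ at the point considered, the right side is at most $-M\lambda_j\rho_j$, and (2.11) follows.

Otherwise,

$$|V_j-U_j|\le|V_{j-1}-U_j|\le|V_{j-1}-U_{j-1}|+3\tau_j.$$

Since $|V_{j-1}-U_{j-1}|-g_{j-1}\le0$ and $\tau_j\le\tau_{j-1}$, (2.9) yields

$$\lambda_j\le2e^{-P}\exp\Big(\frac{|V_{j-1}-U_{j-1}|-g_{j-1}}{\tau_j}\Big)\le4e^{-P}\lambda_{j-1}.$$

Hence $\lambda_j\le1/2$ and, because $\rho_j\le4\rho_{j-1}$,

$$(2M+1)\lambda_j\rho_j\le\tfrac12\lambda_{j-1}\rho_{j-1}\le(1-\lambda_j)\lambda_{j-1}\rho_{j-1}.$$

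Together with (2.12), this proves (2.11) in the second case.

Take $V=V_J$. Then $Q[V]\le\Theta$ and $|V-u|\le g_J+C\ell$. Since $\rho(t)/t^2$ is nonincreasing,

$$g_J=C\ell\sum_{j=1}^J\frac{\rho(t_j)}{t_j^2}\le\frac{C\ell}{\log2}\int_{\ell/\varepsilon}^1\frac{\rho(t)}{t^3}\,\mathrm dt.\qquad\square$$

## 3 Discretization and error estimates

### 3.1 Discretization

Let $\omega$ be a concave modulus of continuity such that $|L(x,v)-L(x',v)|\le\omega(|x-x'|)|v|$ on $\overline\Omega$. Every continuous metric has one. By duality,

$$L^*(x',\xi)\le\big(1+A\omega(|x-x'|)\big)L^*(x,\xi),\tag{3.1}$$

and consequently

$$u_h\in K_h\quad\Longrightarrow\quad\frac{u_h}{1+A\omega(h)}\in K\cap E_h.\tag{3.2}$$

Since $\Omega$ is connected and Lipschitz, the oscillation of a function $u$ on $\Omega$ is at most $C\|\nabla u\|_\infty$. Distances between functions are taken in the uniform norm. In this subsection, constants depend only on $\Omega$ and $A$, and we fix $\ell:=2A^5h$.

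**Lemma 3.1.** *Let $V$ be smooth near $\overline\Omega$ and $\eta\ge0$. If $|\nabla V|\le A$ and $Q[V]\le1+\eta$ on $\overline\Omega$, then*

$$\operatorname{dist}(V,K_h)\le C(\eta+h+\omega(h)).$$

*Proof.* Given $T\in\mathcal T_h$, let $y$ maximize $|D^2V|$ on $T$, and put $\xi=\nabla(I_hV)|_T$. By (1.2), $|\xi|\le A^2$. Applying (1.2) to $V$ minus its affine Taylor polynomial at $y$ gives $|\xi-\nabla V(y)|\le Ah|D^2V(y)|$. On the ball of radius $A^2$, the function $G(y,\cdot)$ is $2A^4$-Lipschitz. Hence $G(y,\xi)\le Q[V](y)\le1+\eta$, and by (3.1),

$$L^*(x_T,\xi)\le\Gamma:=(1+A\omega(h))(1+\eta).$$

We may assume that $V$ vanishes somewhere. Then $I_hV/\Gamma$ belongs to $K_h$ and is within the stated distance of $V$. □

**Proposition 3.2.** *Let $L$ satisfy (1.1) and (2.2) on $\overline\Omega$, and let $u\in K$. There is $\bar\varepsilon>0$, depending only on $\Omega$, such that the following hold for $\ell\le\varepsilon\le\bar\varepsilon$.*

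*(i) One has $\operatorname{dist}(u,K_h)\le C\big(\varepsilon+\omega(\varepsilon)+\rho(h/\varepsilon)\big)$.*

*(ii) If $L$ extends to $\Omega_\varepsilon$ with (1.1) and (2.3), and $u$ has an admissible extension to $\Omega_\varepsilon$, then*

$$\operatorname{dist}(u,K_h)\le C\Big(\mu+\omega(h)+\rho(h/\varepsilon)+h+h\int_{h/\varepsilon}^1\frac{\rho(t)}{t^3}\,\mathrm dt\Big).$$

*Proof.* Statement (ii) follows from Proposition 2.3 and Lemma 3.1.

For (i), we use a standard property of bounded Lipschitz domains [9, Lemma 2.1]. There is a smooth vector field $X$, which we may take compactly supported, such that $B(x+\varepsilon X(x),2\varepsilon)\subset\Omega$ for all $x\in\Omega$ and all small $\varepsilon$. For small $\varepsilon$, the map $\Phi=\mathrm{id}+\varepsilon X$ is a $2$-Lipschitz diffeomorphism of $\mathbb R^d$, so it sends $\Omega_\varepsilon$ into $\Omega$.

Normalize $u$ to vanish somewhere, and define on $\Omega_\varepsilon$

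$$\tilde L(x,v)=L(\Phi(x),v),\qquad\tilde u=\frac{u\circ\Phi}{1+C\varepsilon}.$$

Since $\nabla(u\circ\Phi)=(\nabla u)\circ\Phi+O(\varepsilon)$, the function $\tilde u$ is admissible for $\tilde L$ when $C$ is large enough. Also $|\tilde u-u|\le C\varepsilon$ on $\overline\Omega$. The metric $\tilde L$ satisfies (1.1), (2.2), and (2.3) with $\mu=8\omega(\varepsilon)$.

Apply Proposition 2.3 to $\tilde L$ and $\tilde u$. As $\rho(t)\le t$ on $[0,1]$, the resulting $V$ satisfies $|V-u|\le C\varepsilon$. By (3.1), replacing $\tilde L$ by $L$ changes $Q[V]$ by at most $C\omega(\varepsilon)$. Lemma 3.1 concludes the proof. □

With $\rho(t)=t$, part (i) applies to every continuous metric.

### 3.2 Convergence rates

If $u$ is a Kantorovich potential, (3.2) and the bound $|f|(\overline\Omega)\le2$ give

$$-C\omega(h)\le\mathrm{MK}(L,f)-\mathrm{MK}_h(L,f)\le2\operatorname{dist}(u,K_h).\tag{3.3}$$

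*Proof of Theorem 1.1(i).* Take $\rho(t)=t^p$ and $\omega(t)=At^{\min(\alpha,1)}$, so that $h+\omega(h)\le Ch^\theta$. Put $\bar\alpha=\min(\alpha,p)$ and $\varepsilon=h^{p/(p+\bar\alpha)}$. For small $h$,

$$\ell\le\varepsilon\le\sqrt h,\qquad\varepsilon^{\bar\alpha}=(h/\varepsilon)^p=h^\theta.$$

If $\alpha\le1$, Proposition 3.2(i) gives $\operatorname{dist}(u,K_h)\le Ch^\theta$.

If $\alpha>1$, apply Proposition 3.2(ii) to the potential in (E), with $\mu=A\varepsilon^\alpha\le Ah^\theta$. For $p<2$, the integral term is at most

$$Ch(h/\varepsilon)^{p-2}=C\,\frac{\varepsilon^2}h\,h^\theta\le Ch^\theta.$$

For $p=2$ it is at most $h|\log h|$, which is $O(h^\theta)$ unless $\alpha=2$. In all cases $\operatorname{dist}(u,K_h)\le CR_h$, and (3.3) concludes. □

*Proof of the upper bound in Theorem 1.2.* The function $\rho_N$ is convex, vanishes at $0$ and is positive elsewhere. It satisfies $\rho_N(t')/t'^2\le C\rho_N(t)/t^2$ for $0<t\le t'$, see [12, Section 1.e]. Therefore $\sup_{\lambda\ge1}\lambda^{-2}\rho_N(\lambda t)$, divided by its value at $t=1$, is a profile $\rho$ with

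$$c\rho_N\le\rho\le C\rho_N.\tag{3.4}$$

After enlarging $A$, conditions (2.2) and (2.3) hold with $\mu=0$. Also $\omega=0$, so $K_h\subset K$.

Since $\Omega$ is convex, each $u\in K$ is $1$-Lipschitz for $N$ and extends as such to $\mathbb R^d$. Apply Proposition 3.2(ii) with $\varepsilon=\sqrt h$. We have $h\le\rho(\sqrt h)$, and $\rho(t)/t^2\le\rho(\sqrt h)/h$ for $t\ge\sqrt h$. Hence $\operatorname{dist}(u,K_h)\le C\rho(\sqrt h)|\log h|$. □

We now turn to the potentials. As in [5], we allow $f$ to be replaced by a measure $f_h$ of total mass zero. Put

$$\delta_h=\sup\{\langle f_h-f,\varphi\rangle:\ \|\nabla\varphi\|_\infty\le1\}.$$

By Ascoli's theorem, $\delta_h\to0$ along any sequence for which $f_h$ converges weakly to $f$.

**Corollary 3.3.** *Let $u$ be a Kantorovich potential and let $u_h$ maximize $\langle f_h,\cdot\rangle$ on $K_h$. Set*

$$\eta_h=\operatorname{dist}(u,K_h)+\omega(h)+\delta_h.$$

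*Then $\tilde u_h=u_h/(1+A\omega(h))$ belongs to $K$, and $0\le\langle f,u-\tilde u_h\rangle\le C\eta_h$.*

*Suppose in addition that the second inequality in (1.3) holds with $p>1$. Suppose also that there is an optimal flow $\sigma\in L^1(\Omega,\mathbb R^d)$, meaning that $\int\sigma\cdot\nabla\varphi=\langle f,\varphi\rangle$ for all Lipschitz $\varphi$ and $\int L(x,\sigma)=\mathrm{MK}(L,f)$. Then, for small $h$,*

$$\int_\Omega|\nabla u_h-\nabla u|^{p/(p-1)}\,|\sigma|\,\mathrm dx\le C\eta_h.$$

*Proof.* For the first statement, compare $u_h$ with an element of $K_h$ closest to $u$, and use (3.2).

For the second, optimality gives $\sigma\cdot\nabla u=L(x,\sigma)$ a.e. Where $\sigma\ne0$, put $v=\sigma/|\sigma|$ and $\delta=\nabla u-\nabla\tilde u_h$. Test $\nabla u$ against $v+w$ and $\nabla\tilde u_h$ against $v-w$. By (1.3),

$$\delta\cdot w-A|w|^p\le\delta\cdot v\qquad\text{for }|w|\le1.$$

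Choose $w$ in the direction of $\delta$, with length $(|\delta|/2A)^{1/(p-1)}$. This gives $c|\delta|^{p/(p-1)}\le\delta\cdot v$. Integrate against $|\sigma|$, and use $\int\delta\cdot\sigma=\langle f,u-\tilde u_h\rangle$ and $|\nabla u_h-\nabla\tilde u_h|\le C\omega(h)$. □

For every continuous $L$, Proposition 3.2(i) shows that $\eta_h\to0$ when $h$ and $\delta_h$ tend to zero. Thus every uniform limit of the normalized $u_h$ is a Kantorovich potential, which is the conclusion of [5, Proposition 3.2]. Under the assumptions of Theorem 1.1(i), with $u$ as in (E) if $\alpha>1$, we have $\eta_h\le CR_h+\delta_h$.

### 3.3 Examples

**The Riemannian case.** Let $L(x,v)=(M(x)v\cdot v)^{1/2}$, with $M$ uniformly positive definite. If $M\in C^{0,\alpha}(\overline\Omega)$, then $L$ is of class $(\alpha,2)$ and the order is $2\alpha/(2+\alpha)$ for all data. For $1<\alpha<2$, the same order holds under (E) if $M$ is $C^{1,\alpha-1}$ near $\overline\Omega$.

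**The $\ell^p$ case.** For $1\le p\le2$, Clarkson's inequality

$$\|v+w\|_p^p+\|v-w\|_p^p\le2\|v\|_p^p+2\|w\|_p^p$$

shows that the $\ell^p$ norm is of class $(2,p)$. On a convex domain the order is $p/2$ when $p<2$.

**The condition (E).** Let $d'$ be the distance obtained by allowing curves in $\Omega_{r_0}$. If $d'=d_L$ on $\operatorname{spt}f\times\operatorname{spt}f$, then (E) holds. Indeed, for any potential $u$, the function $x\mapsto\min_{y\in\operatorname{spt}f}\{u(y)+d'(y,x)\}$ is admissible on $\Omega_{r_0}$ and equals $u$ on $\operatorname{spt}f$. Without (E), a metric of class $(\alpha,p)$ with $\alpha>1$ is still of class $(1,p)$, so the error is $O(h^{p/(p+1)})$.

## 4 Lower bounds

Divide $\Omega=(0,1)^2$ into $n^2$ equal squares and cut each along the diagonal parallel to $(1,1)$. Thus $h=\sqrt2/n$. We use the orthonormal coordinates $(s,y)$ given by

$$x=\big(\tfrac12,\tfrac12\big)+\frac s{\sqrt2}(1,-1)+\frac y{\sqrt2}(1,1),$$

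and write vectors in the same basis. Then $\Omega=\{|s|+|y|<1/\sqrt2\}$, and no edge is parallel to the $s$-axis.

**Lemma 4.1.** *Let $\mathcal R$ be a closed rectangle, and let $\mathcal R'\subset\Omega$ contain its closed $h$-neighbourhood. Let $a$ be continuous, with oscillation at most $\nu$ on each triangle. For every $U\in E_h$, the measure $\partial_y^2U$ satisfies*

$$|\partial_y^2U|(\mathcal R)\le\frac Ch\int_{\mathcal R'}\big(|a-\partial_sU|+\nu\big).$$

*Proof.* The measure is carried by the edges, with density at most the norm of the jump $[\nabla U]$. This jump is normal to the edge because $U$ is continuous. Every unit normal has an $s$-component of modulus at least $1/\sqrt2$. So, on the edge between $T$ and $T'$,

$$|[\nabla U]|\le\sqrt2\,|[\partial_sU]|\le\frac C{h^2}\int_{T\cup T'}\big(|a-\partial_sU|+\nu\big).$$

Multiply by the length of the edge and sum over the edges meeting $\mathcal R$. □

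We shall use two elementary facts. First, for a function $g$ of one variable whose second derivative is a measure,

$$\Delta_\delta g(y):=g(y+\delta)+g(y-\delta)-2g(y)=\int(\delta-|r-y|)_+\,\mathrm dg''(r).\tag{4.1}$$

Hence, for every interval $I$,

$$\int_I|\Delta_\delta g|\le\delta^2|g''|(I+[-\delta,\delta]).\tag{4.2}$$

Second, for $U\in K$ and $\beta\in\mathbb R$, define the slack

$$S_\beta(x):=L(x,(1,\beta))-(1,\beta)\cdot\nabla U(x)\ge0.$$

The expression $S_0+S_{2\beta}-2S_\beta$ does not involve $U$. Under (2.2) it is at most $A\rho(|\beta|)$, so

$$0\le S_0\le2S_\beta+A\rho(|\beta|).\tag{4.3}$$

To prove Theorem 1.1(ii), we construct a metric $L$ with $\omega(h)=o(h^\theta|\log h|^{-2})$, a function $u$ admissible on $\mathbb R^2$, and measures $(f_k)_{k\ge k_0}$ of mass zero and uniformly bounded total variation. They will satisfy:

- **(A)** $\langle f_k,u-U\rangle\ge0$ for all $k$ and all $U\in K$.
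- **(B)** For every small $h$ there is $k(h)\le C|\log h|$ such that $\langle f_{k(h)},u-U\rangle\ge ch^\theta$ for all $U\in K\cap E_h$.

This suffices. For a small constant $c'>0$, the measures $c'f_{k(h)}$ and $c'\sum_kk^{-2}f_k$ are differences of probability measures. By (A), $u$ is a Kantorovich potential for each of them, so (E) holds. By (3.2), for either choice of $f$,

$$\mathrm{MK}(L,f)-\mathrm{MK}_h(L,f)\ge\min_{U\in K\cap E_h}\langle f,u-U\rangle-C\omega(h).$$

Both lower bounds then follow from (A) and (B).

### 4.1 Homogeneous case

Let $L=N$ be a norm satisfying (1.1) and (2.2). Put $F(t)=N(1,t)$ and $u(s,y)=N(s,y)$. For $0<\varepsilon\le1/60$, define a difference of probability measures by

$$\langle f^\varepsilon,\varphi\rangle=\frac1{60\varepsilon}\int_{-30\varepsilon}^{30\varepsilon}\Big(\varphi\big(\tfrac25,\tfrac{2t}5\big)-\varphi\big(\tfrac1{10},\tfrac t{10}\big)\Big)\mathrm dt.$$

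For $U\in K$, let $W(s,t)=U(s,st)$ and $S(s,t)=F(t)-\partial_sW(s,t)$. Then $S$ is a.e. the slack $S_t$ at the point $(s,st)$, and

$$\mathcal E:=\langle f^\varepsilon,u-U\rangle=\frac1{60\varepsilon}\int_{-30\varepsilon}^{30\varepsilon}\int_{1/10}^{2/5}S\,\mathrm ds\,\mathrm dt\ge0.\tag{4.4}$$

**Proposition 4.2.** *Given $a_0>0$, there are $c_0,c,h_0>0$, depending only on $a_0$ and $A$, with the following property. If*

$$h\le h_0,\qquad\tfrac12c_0\sqrt h\le\varepsilon\le c_0\sqrt h,\qquad\Delta_\varepsilon F(0)\ge a_0\rho(\varepsilon),$$

*then $\mathcal E\ge c\rho(\varepsilon)$ for every $U\in K_h$.*

*Proof.* Since $F$ is convex, (4.1) gives $\Delta_{2\varepsilon}F(t)\ge\Delta_\varepsilon F(0)$ for $|t|\le\varepsilon$. Apply $\Delta_{2\varepsilon}$, in the variable $t$, to the identity

$$\tfrac18F(t)=W(s+\tfrac18,t)-W(s,t)+\int_s^{s+1/8}S(s',t)\,\mathrm ds'.$$

Then integrate over $\frac18\le s\le\frac14$ and $|t|\le\varepsilon$. By (4.2) and (4.4),

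$$a_0\,\varepsilon\rho(\varepsilon)\le C\varepsilon^2|\partial_y^2U|(\mathcal R)+C\varepsilon\mathcal E,\qquad\mathcal R=[\tfrac18,\tfrac38]\times[-2\varepsilon,2\varepsilon].$$

If $h\le\min(\varepsilon,1/40)$, Lemma 4.1 applies with $a=F(0)$, $\nu=0$ and $\mathcal R'=[\frac1{10},\frac25]\times[-3\varepsilon,3\varepsilon]$. On $\mathcal R'$ we have $|y/s|\le30\varepsilon$. Thus (4.3), with $\beta=y/s$, gives

$$|\partial_y^2U|(\mathcal R)\le\frac Ch\int_{\mathcal R'}S_0\le\frac{C\varepsilon}h\big(\mathcal E+\rho(\varepsilon)\big).$$

Therefore $a_0\rho(\varepsilon)\le C\mathcal E+Cc_0^2(\mathcal E+\rho(\varepsilon))$. Choose $c_0\le1$ with $Cc_0^2\le a_0/2$, and then $h_0$ small. □

*Proof of Theorem 1.1(ii) for $\alpha\ge p$.* Here $\theta=p/2$. Let $N$ be the $\ell^p$ norm in the coordinates $(s,y)$, and let $\rho(t)=t^p$. Then $\omega=0$, and for all $\varepsilon\le1$,

$$\Delta_\varepsilon F(0)=2\big((1+\varepsilon^p)^{1/p}-1\big)\ge\varepsilon^p/2.$$

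The measures $f_k=f^{2^{-k}}$, $k\ge6$, satisfy (A) by (4.4) and (B) by Proposition 4.2. □

*Proof of the lower bound in Theorem 1.2.* Let $\rho$ be the profile in (3.4). By the definition of $\rho_N$, for every $\varepsilon\le1$ there are $|v|=1$ and $|w|\le\varepsilon/2$ such that

$$N(v+w)+N(v-w)-2N(v)\ge2a_0\rho(\varepsilon),$$

where $a_0>0$ depends only on $N$. Rotate the norm so that $v=(1,0)$, and write $w=(w_1,w_2)$. Let $\tilde F\ge0$ be $F$ minus a supporting affine function at $0$. By homogeneity, the left side equals

$$(1+w_1)\tilde F\Big(\frac{w_2}{1+w_1}\Big)+(1-w_1)\tilde F\Big(\frac{-w_2}{1-w_1}\Big)\le2\big(\tilde F(\varepsilon)+\tilde F(-\varepsilon)\big)=2\Delta_\varepsilon F(0).$$

Rotations do not affect $A$ or $a_0$. Proposition 4.2 with $\varepsilon=c_0\sqrt h$ therefore gives an error of at least $c\rho(\varepsilon)\ge cc_0^2\rho(\sqrt h)$. □

### 4.2 Oscillating case

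It remains to prove Theorem 1.1(ii) for $\alpha<p$, where $\theta=\alpha p/(\alpha+p)<\min(\alpha,1)$. Let $q\in[2,\infty]$ be the exponent conjugate to $p$. The parameter $\gamma\in(0,1/8]$ will be fixed at the end, and until then no constant depends on it.

**The metric.** For $k\ge k_0$ set

$$\varepsilon=2^{-k},\qquad\kappa=\varepsilon^{\alpha/p},\qquad\tau=\varepsilon/\kappa,\qquad\eta=\gamma\kappa^p=\gamma\varepsilon^\alpha,\qquad\zeta=y+\kappa s.$$

We write the index $k$ only when needed. Note that $\tau_k\to0$ and $\sum\kappa_k<\infty$. Fix $\psi\in C_c^\infty(-5,5)$ with $0\le\psi\le1$ and $\psi=1$ on $[-4,4]$. For $k_0$ large, $\tau_k\|\psi'\|_\infty\le1$, and we can choose disjoint strips $\{|y-y_k|\le5\kappa_k\}$ inside $\{|y|\le1/10\}$. Define the Lipschitz function

$$u(s,y)=s+\sum_{k\ge k_0}\eta_k\tau_k\,\psi\Big(\frac{y-y_k}{\kappa_k}\Big)\sin\frac{\zeta_k}{\varepsilon_k}.$$

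In the $k$-th strip,

$$\partial_su=1+\eta\psi\cos(\zeta/\varepsilon),\qquad\partial_yu=\gamma\kappa^{p-1}Z,\qquad Z=\psi\cos(\zeta/\varepsilon)+\tau\psi'\sin(\zeta/\varepsilon).$$

Here $|Z|\le2$ and $|D^iZ|\le C\varepsilon^{-i}$ for $i=1,2$. Put $a=\|\nabla u\|_q$ in the strips and $a=1$ elsewhere, and define

$$L(x,v)=a(x)\|v\|_p.$$

Then $\frac12\le a\le2$, and $L^*(x,\nabla u)=1$ a.e. on $\mathbb R^2$.

If $p=1$, then $a=\partial_su$ in the strips. If $p>1$, then $a^q=(\partial_su)^q+\gamma^q\varepsilon^\alpha|Z|^q$, and $|\cdot|^q$ is of class $C^2$. In both cases $a=1+\sum a_k$, where the $a_k$ have disjoint supports and

$$|D^ia_k|\le C\varepsilon_k^{\alpha-i},\qquad i=0,1,2.$$

A first or second difference of $a$ involves at most three of the $a_k$. Treating $|z|\le\varepsilon_k$ and $|z|>\varepsilon_k$ separately, we obtain for $|z|\le1$

$$|a(x+z)-a(x)|\le C|z|^{\min(\alpha,1)},\qquad|a(x+z)+a(x-z)-2a(x)|\le C|z|^\alpha.$$

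For $\alpha>1$, it follows that the left side of (1.4) is at most $C(|z|^\alpha+|z||w|+|w|^p)\le C'(|z|^\alpha+|w|^p)$. Thus $L$ is of class $(\alpha,p)$ in all cases, and $\omega(h)\le Ch^{\min(\alpha,1)}=o(h^\theta|\log h|^{-2})$.

**The data.** In the central part $\{|y-y_k|\le4\kappa\}$ of the strip, $\nabla u$ depends only on $\zeta$. Put $r=\partial_yu/\partial_su$, so that $|r|\le2\gamma\kappa^{p-1}$. Let $\beta=|r|^{q-2}r$ if $p>1$, and $\beta=0$ if $p=1$. Then $\beta$ is a $C^1$ function of $\zeta$, and the equality case of Hölder's inequality gives

$$(1,\beta)\cdot\nabla u=L(x,(1,\beta)).\tag{4.5}$$

For $p>1$ we have $|\beta|^p=|r|^q\le(2\gamma)^q\kappa^p$ with $q\ge2$. Hence, for every $p$,

$$|\beta|\le\kappa/4,\qquad|\beta|^p\le4\gamma\eta,\qquad|a-1-\eta\cos(\zeta/\varepsilon)|\le C\gamma\eta.\tag{4.6}$$

Fix a smooth $\chi\ge0$, supported in $(-\frac14,\frac14)\times(-4,4)$ and equal to $1$ on $[-\frac15,\frac15]\times[-3,3]$. Define

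$$\chi_k(s,y)=\chi\Big(s,\frac{y-y_k}\kappa\Big),\qquad f_k=-\operatorname{div}\Big(\chi_k\frac{(1,\beta)}{\kappa+\beta}\Big).$$

The field $(1,\beta)/(\kappa+\beta)$ depends only on $\zeta$, and its scalar product with $\nabla\zeta=(\kappa,1)$ equals $1$. It is therefore divergence free. Consequently $|f_k|\le C/\kappa$, on a support of area at most $C\kappa$, and the $f_k$ are bounded in $L^1$. For $U\in K$, (4.5) gives

$$\mathcal E:=\langle f_k,u-U\rangle=\int\frac{\chi_k}{\kappa+\beta}\,S_{\beta(x)}(x)\,\mathrm dx\ge0.\tag{4.7}$$

This proves (A).

**The estimate.** Given a small $h$, choose $k$ such that $\varepsilon_k\kappa_k\le h<\varepsilon_{k-1}\kappa_{k-1}$. Then

$$k\le C|\log h|,\qquad\varepsilon^2/h\le\tau,\qquad h\le4\varepsilon\kappa,\qquad\varepsilon^\alpha\ge ch^\theta.$$

For $h$ small we also have $\pi\tau\le1/24$ and $h\le\kappa$. Let $U\in K\cap E_h$, and put

$$\mathcal R=[-\tfrac16,\tfrac16]\times[y_k-2\kappa,y_k+2\kappa],\qquad\mathcal R'=[-\tfrac15,\tfrac15]\times[y_k-3\kappa,y_k+3\kappa].$$

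By (4.3), (4.6) and (4.7), the slack $S_0=a-\partial_sU$ satisfies

$$\int_{\mathcal R'}S_0\le C\kappa(\mathcal E+\gamma\eta).\tag{4.8}$$

Integrate $\partial_sU=a-S_0$ over half a period in $s$, using (4.6):

$$U(s+\pi\tau,y)-U(s,y)=\pi\tau-2\eta\tau\sin(\zeta/\varepsilon)-\int_s^{s+\pi\tau}S_0(s',y)\,\mathrm ds'+O(\gamma\eta\tau).$$

Apply $\Delta_{\pi\varepsilon}$ in the variable $y$. It removes the constant and multiplies the sine by $-4$. Take absolute values and integrate over $|s|\le1/8$, $|y-y_k|\le\kappa$. The integral of $|\sin(\zeta/\varepsilon)|$ over this set is at least $c\kappa$. By (4.2), Lemma 4.1 and (4.8),

$$\begin{aligned}\eta\tau\kappa&\le C\varepsilon^2|\partial_y^2U|(\mathcal R)+C\tau\int_{\mathcal R}S_0+C\gamma\eta\tau\kappa\\&\le C\tau\int_{\mathcal R'}\big(S_0+\omega(h)\big)+C\gamma\eta\tau\kappa\\&\le C\tau\kappa\big(\mathcal E+\gamma\eta+\omega(h)\big).\end{aligned}$$

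Now fix $\gamma$ so that $C\gamma\le1/2$. Since $\eta\ge c\gamma h^\theta$ and $\omega(h)=o(h^\theta)$, we obtain $\mathcal E\ge ch^\theta$ for all small $h$. This proves (B) and completes the proof of Theorem 1.1. □
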